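\documentclass[final,3p,times]{elsarticle}
\usepackage{amssymb,amsmath,amsthm,algorithm,algpseudocode,enumerate,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}[section]
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\DeclareMathOperator{\gain}{gain}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\begin{frontmatter}

\title{The robustness margin of nested policy iteration for stochastic $H_\infty$ control:\\ sharp dependence on the condition number}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study two-loop policy iteration for the game Riccati equation of continuous-time stochastic $H_\infty$ control when every policy evaluation contains an error and every inner loop is finite. The noise may depend on the state, the control and the disturbance. We assume that the equation has a positive semidefinite stabilizing solution with the usual sign condition. Each inner loop starts from a stabilizing gain of bounded cost, as it does under the usual initialization, and ends by an explicit rule. Let $n$ be the state dimension and let the condition number $g\ge1$ be the norm of the Gramian of the saddle-point closed loop. With constants that depend only on bounds for the data and the solution, we prove that errors of size $\delta\le c/(n^2g^2)$ are tolerated, that quadratic convergence begins after $O(g)$ outer steps, and that the limiting error is $O(g\delta^2)$. The state weight of the inner problem may be indefinite. A two-dimensional example shows that the powers of $g$ in the margin and in the limiting error are optimal, and that of order $\sqrt g$ outer steps can be necessary.
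\end{abstract}

\begin{keyword}
Policy iteration \sep stochastic $H_\infty$ control \sep linear-quadratic game \sep input-to-state stability \sep condition number.
\end{keyword}
\end{frontmatter}

\section{Introduction}

State-feedback $H_\infty$ design is a zero-sum game between a controller and a disturbance \cite{BB}. For linear systems it leads to a game algebraic Riccati equation (GARE), whose quadratic term is indefinite. In 2008, Lanzon et al.\ \cite{LFAR} reduced the GARE to a sequence of ordinary Riccati equations and proved global convergence with a locally quadratic rate. Feng and Anderson \cite{FA} treated state-dependent noise, Dragan and Ivanov \cite{DI} added control-dependent noise, and Wang \cite{W1} considered general games with both inputs in the diffusion. As a policy iteration (PI), the method has two loops. The outer loop improves the disturbance gain, and the inner loop runs Kleinman's iteration \cite{Kl} against that gain. Related nested methods in discrete time are studied in \cite{ZYB,BRM}.

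Reinforcement learning versions of PI estimate each evaluation from data \cite{SJ,W2}, so it matters how large an error the iteration can absorb. For one player, input-to-state stability (ISS) under small errors was proved in \cite{PBJ,PJ}, and explicit constants for the linear quadratic regulator appear in \cite{LQR26}. The papers \cite{CBJ,CM} establish robustness of dual-loop schemes in which the outer loop updates the controller. Han and Ji \cite{HJ} recently obtained local error estimates, including finite inner loops, for a finite-horizon mean-field problem.

The closest work is that of Sun and Jia \cite{SJ}, who analyze the algorithm considered here one loop at a time. Their Theorem 4.6 treats the inner loop for a fixed disturbance gain $L$ with $Q-\gamma^2L^\top L>0$. Their Theorem 4.11 gives small-disturbance ISS of the outer loop when the inner problems are solved exactly. Neither theorem relates the admissible error to the conditioning of the game, and the effect of inner errors on the outer loop is not estimated. The positivity hypothesis is also restrictive. It fails at the saddle point in both examples of \cite{SJ}: in the first, $Q=0.2I$ and $\gamma^2\|L^*\|^2>0.2$, and in the second, $Q$ is singular.

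We assume that the GARE has a stabilizing solution $P^*\ge0$ with the usual sign condition (Assumption \ref{ass}). We measure conditioning by the norm $g$ of the closed-loop Gramian, as in the sensitivity theory of Riccati equations \cite{KH}. Constants depend only on a bound $b$ for the data and for $P^*$. Our results are the following.
\begin{itemize}
\item The complete algorithm, with errors of norm at most $\delta$ in both loops and with finite inner loops, is ISS for $\delta\le c/(n^2g^2)$ (Theorem \ref{main}). This holds under the initialization of \cite{SJ}, and more generally whenever the inner loops start from stabilizing gains of bounded cost. After $O(g)$ outer steps the error decays doubly exponentially to $O(g\delta^2)$, and the computed controller attains the attenuation level $\gamma$. We need no positivity of $Q-\gamma^2L^\top L$, and we allow disturbance-dependent noise.
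\item With exact inner solutions, the margin is $c/g^2$ in every dimension (Theorem \ref{outer}).
\item The orders $g^{-2}$ and $g\delta^2$ are optimal, already for two states and no noise (Theorem \ref{sharp}). Each loop can be broken by a single error of norm at most $g^{-2}/2$, although the saddle point itself stays stable under gain perturbations of order $g^{-1}$. In the same example the exact method needs of order $\sqrt g$ outer steps or more.
\end{itemize}
We do not determine the best power of $n$, nor the worst-case number of outer steps between the orders $\sqrt g$ and $g$.

Two ideas are borrowed from other subjects. One is to test a saddle-point form against a vector with one sign reversed, the usual way to verify an inf--sup condition \cite{Ba}. It replaces positivity of the inner state weight. The other is the error bound of balanced truncation \cite{Gl,BDR}, which controls the passage of errors from the inner loop to the outer one.

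Section 2 states the problem and two auxiliary lemmas. Section 3 describes the algorithm. Section 4 analyzes the inner loop, the outer loop and their coupling. Section 5 contains the example.

Notations: $|\cdot|$ is the Euclidean norm, and $\|\cdot\|$ is the spectral norm of a matrix. For processes, $\langle y,z\rangle=\mathbb E\int_0^\infty y^\top z\,ds$ and $\|y\|^2=\langle y,y\rangle$. For symmetric $H$ we put $H[\xi]=\xi^\top H\xi$. Parentheses such as $(K,L)$ denote stacked vectors or matrices. We write $y\lesssim z$, for numbers or symmetric matrices, if $y\le cz$ with $c$ depending only on the number $b$ in \eqref{b}. The symbols $O(\cdot)$, $c$, $c'$, $c_i$ and the word ``small'' follow the same convention.

\section{Problem formulation and some preliminaries}

Let $W_1,\dots,W_q$ be independent standard Brownian motions. The state $X\in\mathbb R^n$, the control $u$ and the disturbance $v$ satisfy
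\begin{equation}\label{sde}
dX=[AX+B_1u+B_2v]\,ds+\sum_{i=1}^q[C_iX+D_{1i}u+D_{2i}v]\,dW_i,\qquad X(0)=x.
\end{equation}
Put $w=(u,v)$, $\xi=(X,w)$, $\mathbf A=[A\ B_1\ B_2]$ and $\mathbf C_i=[C_i\ D_{1i}\ D_{2i}]$. A \emph{trajectory from $x$} is a progressively measurable solution with $\|\xi\|<\infty$. In pointwise formulas, $\xi=(x,u,v)$ is a vector. Fix $Q\ge0$, $R>0$ and $\gamma>0$. For symmetric $P$, define symmetric matrices $\cD(P)$ and $M(P)$ by
\[
\cD(P)[\xi]=2x^\top P\mathbf A\xi+\sum_iP[\mathbf C_i\xi],\qquad M(P)=\diag(Q,R,-\gamma^2I)+\cD(P).
\]
Subscripts $x,u,v,w$ select blocks. Let $J(\xi,\xi')=\langle\xi,M(0)\xi'\rangle$. The control minimizes the cost $J(\xi)=J(\xi,\xi)$ and the disturbance maximizes it. For trajectories from $x$ and $x'$, It\^o's formula gives
\begin{equation}\label{ito}
x^\top Px'+\langle\xi,\cD(P)\xi'\rangle=0,\qquad J(\xi,\xi')=x^\top Px'+\langle\xi,M(P)\xi'\rangle .
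\end{equation}

\begin{definition}
A gain $F=(K,L)$ is a \emph{stabilizer} if the closed loop $w=FX$ is mean-square stable. Its \emph{value} $P$ and its \emph{Gramians} $G_F$ and $\cG_F(T)$ are defined by $P[x]=J(\xi)$, $G_F[x]=\|\xi\|^2$ and $\cG_F(T)[x]=\|TX\|^2$ along the closed loop from $x$.
\end{definition}

The value is characterized by $M(P)[(x,Fx)]=0$ for all $x$, and similarly $\cD(\cG_F(T))[(x,Fx)]=-|Tx|^2$. We use the following standard facts (see \cite{Da}).
\begin{enumerate}[(S1)]
\item $F$ is a stabilizer if and only if $\|X\|<\infty$ along its closed loop for every $x$. In that case, every solution with $\|w-FX\|<\infty$ is a trajectory.
\item The stabilizers form an open set. By Fatou's lemma, a limit of stabilizers with bounded $G_F$ is a stabilizer. Hence a segment consists of stabilizers if it contains one and $G_F$ is bounded on the stabilizers in it.
\item If $Y\ge0$ and $\cD(Y)[\xi]\le-|y|^2$ along a closed loop, stable or not, then $\|y\|^2\le Y[x]$.
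\end{enumerate}

When $M_{uu}(P)>0$ and $M_{vv}(P)<0$, define, with all blocks evaluated at $P$,
\[
F(P)=(K(P),L(P))=-M_{ww}^{-1}M_{wx},\quad \cR(P)=M_{xx}+M_{xw}F(P),\quad \Gamma(P)=M_{vu}M_{uu}^{-1}M_{uv}-M_{vv}.
\]
Completing the square in $u$ and then in $v$ yields
\begin{equation}\label{square}
M(P)[\xi]=\cR(P)[x]+|\alpha_P|^2-|\beta_P|^2,\qquad \alpha_P=M_{uu}^{-1/2}(M(P)\xi)_u,\quad \beta_P=\Gamma(P)^{1/2}(v-L(P)x).
\end{equation}
The GARE is $\cR(P)=0$.

\begin{assumption}\label{ass}
The GARE has a solution $P^*\ge0$ such that $M_{vv}(P^*)<0$ and $F^*=(K^*,L^*)=F(P^*)$ is a stabilizer.
\end{assumption}

This assumption is in force throughout. Its sign condition is automatic if all $D_{2i}$ vanish. Fix $b\ge1$ with
\begin{equation}\label{b}
\|\mathbf A\|,\ \Big\|\sum_i\mathbf C_i^\top\mathbf C_i\Big\|,\ \|M(0)\|,\ \|P^*\|\le b,\qquad R\ge I/b,\qquad M_{vv}(P^*)\le-I/b,
\end{equation}
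and define the \emph{condition number}
\[
g=\max\{1,\|\cG_{F^*}(I)\|\}.
\]
Note that $M(P^*)[\xi]=M_{ww}(P^*)[w-F^*x]$, $\|\cD(P)\|\le3b\|P\|$ and $\|\cD(P)_{ww}\|\le b\|P\|$.

The next two lemmas are essentially known. We prove them in the form we need. The first holds for any system of the type \eqref{sde}, in particular after part of the input is fixed in feedback form; compare \cite{HP,SY}.

\begin{lemma}\label{lq}
Suppose that a stabilizer exists and that $\langle\xi,H\xi\rangle\ge\eta\|\xi\|^2$ for all trajectories from $0$, where $H$ is symmetric and $\eta>0$. Then there are a symmetric $P$, a stabilizer $F$ and a matrix $N\ge\eta I$ such that $(H+\cD(P))[\xi]=N[w-Fx]$ for all $\xi$.
\end{lemma}

\begin{proof}
Subtracting a fixed stable closed loop from $x$ shows that, for some $a$, all trajectories satisfy
\begin{equation}\label{coer0}
\langle\xi,H\xi\rangle\ge\tfrac\eta2\|\xi\|^2-a|x|^2 .
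\end{equation}
Let $F$ be a stabilizer with value $P$ for the cost $H$, and put $N=(H+\cD(P))_{ww}$. The trajectory from $0$ with $w=FX+z\mathbf 1_{[0,t]}$ has cost $tN[z]+o(t)$, and $\|\xi\|^2\ge t|z|^2+o(t)$. Hence $N\ge\eta I$.

Let $F^+x$ minimize $(H+\cD(P))[(x,w)]$ over $w$. By convexity, this form is nonpositive on the graph of every gain between $F$ and $F^+$. So the stabilizers on that segment have value at most $P$, and by \eqref{coer0} their Gramians are bounded. By (S2), $F^+$ is a stabilizer with value at most $P$.

Repeat this step. The values decrease and are bounded below by \eqref{coer0}, so the values and the gains converge. The limiting gain is a stabilizer by (S2). It minimizes the limiting form, with minimum zero.
\end{proof}

The \emph{inner problem} for $L$ is to minimize $J$ subject to $v=LX$. Suppose that some $(K,L)$ is a stabilizer and that, for some $\eta>0$,
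\begin{equation}\label{coer}
J(\xi)\ge2\eta\|\xi\|^2\quad\text{for all trajectories from $0$ with }v=LX .
\end{equation}
Then Lemma \ref{lq} gives a stabilizer $F_L=(K_L,L)$ whose value $P_L$ satisfies $M_{uu}(P_L)>0$ and
\begin{equation}\label{innerare}
M(P_L)[\xi]=M_{uu}(P_L)[u-K_Lx]\qquad\text{whenever }v=Lx .
\end{equation}
By \eqref{ito}, $P_L[x]$ is the minimal cost. We write $G_L=G_{F_L}$, and $\xi^o$ for the closed loop of $F_L$ from $x$.

Now fix a stabilizer $F$ and a matrix $\Pi$, and consider the system $w=FX+\Pi e$ with input $e$. Let $\gain(T)$ be the supremum of $\|TX\|/\|e\|$ over its nonzero inputs, with $x=0$. Part (i) below is the balanced truncation bound of \cite{BDR} with all states truncated; see \cite{Re} for controlled diffusion.

\begin{lemma}\label{bt}
\begin{enumerate}[(i)]
\item If $Y>0$ and $\cD(Y)[(x,Fx+\Pi e)]\le h^2|e|^2$ for all $x,e$, then $\gain(T)\le2h\,\big(n\tr(Y^{-1}\cG_F(T))\big)^{1/2}$.
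\item If $\cG_F(T_1)\le\lambda^2\cG_F(T_2)$, then $\gain(T_1)\le2n\lambda\gain(T_2)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Choose coordinates in which $Y=I$ and $Z:=\cG_F(T)=\diag(\sigma_1^2,\dots,\sigma_n^2)$. Write the system as $dX=f(X,e)ds+\sum_i\varphi_i(X,e)dW_i$, and abbreviate $\cD(\cdot)[(x,Fx+\Pi e)]$ to $\cD(\cdot)[x,e]$. Let $X^l$ be the response from $0$ when all coordinates beyond $l$ are frozen at zero. Thus $X^0=0$ and $X^n=X$.

Put $y=X^l$ and $y'=X^{l-1}$. We claim that the drift of $Z[y-y']+\sigma_l^2|y+y'|^2$ is at most
\[
\cD(Z)[y-y',0]+\sigma_l^2\cD(I)[y+y',2e].
\]
Compare the two expressions coordinate by coordinate. The coordinates below $l$ contribute equally. Those above $l$ contribute zero to the drift and a nonnegative amount to the bound. Coordinate $l$ contributes $4\sigma_l^2y_lf_l(y,e)+2\sigma_l^2\sum_i\varphi_{il}(y,e)^2$ to the drift, and the same plus $2\sigma_l^2\sum_i\varphi_{il}(y',e)^2$ to the bound. This proves the claim.

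The bound is at most $-|T(y-y')|^2+4\sigma_l^2h^2|e|^2$. Integrating over finite intervals gives $\|T(X^l-X^{l-1})\|\le2h\sigma_l\|e\|$. Sum over $l$ and use the Cauchy--Schwarz inequality.

(ii) Take $h>\gain(T_2)$ and $\epsilon>0$ such that $T_3=(T_2,\epsilon I)$ still has gain below $h$. Lemma \ref{lq}, for the cost $h^2|e|^2-|T_3x|^2$, gives $Y=-P$ with $\cD(Y)[x,e]\le h^2|e|^2-|T_3x|^2$. Taking $e=0$ shows that $Y\ge\cG_F(T_3)>0$. Hence $\tr(Y^{-1}\cG_F(T_1))\le n\lambda^2$. Apply (i) and let $h$ decrease to $\gain(T_2)$.
\end{proof}

\section{Robust PI algorithm}

The improvement steps of PI use the model only through $M(P)$, which a learning method estimates. We follow the error model of \cite{SJ}: the estimate is $M(P)$ plus an arbitrary symmetric matrix.

\begin{algorithm}[H]
\caption{Robust PI}\label{alg}
\begin{algorithmic}[1]
\State Set $L_0=0$.
\For{$k=1,2,\dots$}
\State Choose $K_{k,0}$ such that $(K_{k,0},L_{k-1})$ is a stabilizer.
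\For{$j=0,1,\dots$}
\State Let $\hat P_{k,j}$ be the value of $(K_{k,j},L_{k-1})$, and receive $\hat M=M(\hat P_{k,j})+\Delta M_{k,j}$.
\State Either leave the inner loop, or set $K_{k,j+1}=-\hat M_{uu}^{-1}(\hat M_{ux}+\hat M_{uv}L_{k-1})$.
\EndFor
\State Set $\hat P_k=\hat P_{k,j}$ and $F_k=(K_k,L_k)=-\hat M_{ww}^{-1}\hat M_{wx}$.
\EndFor
\end{algorithmic}
\end{algorithm}

The usual choice in line 3 is a fixed gain $K_{k,0}=K_u$ such that, for some symmetric $P_u$,
\begin{equation}\label{init}
(K_u,0)\text{ is a stabilizer},\qquad M(P_u)[(x,K_ux,v)]\le0\quad\text{for all }x,v .
\end{equation}

\begin{remark}
For $q=1$ and $D_{21}=0$, maximizing over $v$ turns \eqref{init} into the initial inequality of \cite[Algorithm 3]{SJ}. That algorithm is Algorithm \ref{alg} with the $uv$ block of $\hat M$ set to zero. This operation does not increase the Frobenius norm of the error, which bounds the spectral norm. So it is covered by what follows.
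\end{remark}

\section{Robustness analysis of PI}

\subsection{Robustness analysis of the inner loop}

Fix $L$ and drop the index $k$. We use only \eqref{coer}. This condition is weaker than $Q-\gamma^2L^\top L>0$, and we verify it along the outer loop in Section \ref{sec:outer}.

\begin{theorem}\label{inner}
Let the inner loop start from a stabilizer, and assume \eqref{coer}. Let $M_{uu}(P_L)\ge rI$ and $\hat P_0-P_L\le\epsilon_0G_L$. Suppose that $\|\Delta M_j\|\le\delta$, where $0<\delta\le r/3$ and $\mu:=\delta^2/r\le\eta/(5000n^2)$. Then all iterates are well defined stabilizers, and
\[
0\le\hat P_j-P_L\le16\mu\,G_L
\]
in each of the following cases:
\begin{enumerate}[(a)]
\item $j\ge c\,[\,n^2\log(1+\epsilon_0/\eta)+\log(1+\epsilon_0/\mu)\,]$, where $c$ is an absolute constant;
\item $j\ge1$ and $\hat P_{j-1}-\hat P_j\le\mu G_L$.
\end{enumerate}
\end{theorem}

\begin{proof}
In this proof, $v=Lx$ throughout. Put $\theta=2\mu/\eta\le1/(2500n^2)$. Lemma \ref{lq}, applied to $J(\xi)-\eta\|\xi\|^2$, gives $\underline P$ with $M(\underline P)[\xi]\ge\eta|\xi|^2$. By \eqref{ito}, $Y_*:=P_L-\underline P\ge\eta G_L>0$.

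\emph{Step 1: one iteration.} Let $K$ be the current gain and $P$ its value. Put $Y=P-\underline P\ge Y_*$ and $E=P-P_L\ge0$. Since $M_{uu}(P)\ge rI$, the next gain $K^+$ is defined. Define $\alpha(\xi)=M_{uu}(P)^{-1/2}(M(P)\xi)_u$ and $Tx=\alpha(x,Kx,Lx)$. Then
\[
M(P)[\xi]=|\alpha(\xi)|^2-|Tx|^2 .
\]
Put $e=M_{uu}(P)^{1/2}(u-K^+x)$ and $\xi^+=(x,K^+x,Lx)$. The update says that $(M(P)\xi^+)_u=-(\Delta M\xi^+)_u$. Therefore
\begin{equation}\label{ae}
|\alpha(\xi)-e|=|\alpha(\xi^+)|\le\sqrt\mu\,|\xi^+|\le\sqrt\mu\,|\xi|+|e|/3,
\end{equation}
and so
\begin{equation}\label{stor}
\cD(Y)[\xi]=M(P)[\xi]-M(\underline P)[\xi]\le|\alpha|^2-\eta|\xi|^2\le4|e|^2-\tfrac\eta2|\xi|^2 .
\end{equation}
Take $e=0$. By (S3) and (S1), $F^+=(K^+,L)$ is a stabilizer, and $G^+:=G_{F^+}\le2Y/\eta$. Let $P^+$ be its value, $E^+=P^+-P_L$, $Y^+=P^+-\underline P$ and $Z=\cG_{F^+}(T)$. By \eqref{ito} and \eqref{ae},
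\begin{equation}\label{dec}
P^+-P\le\mu G^+-Z\le\theta Y-Z .
\end{equation}
Put $\tau=\tr(Y^{-1}Z)$. Concavity of $\log\det$ gives
\begin{equation}\label{logdet}
\log\det Y^+\le\log\det Y+n\theta-\tau .
\end{equation}
The difference of the closed loops of $F^+$ and $F_L$ from $x$ starts from $0$, and by \eqref{innerare} it has cost $E^+[x]$. So \eqref{coer} gives $G^+\le2G_L+E^+/\eta$. With \eqref{dec} we obtain
\begin{equation}\label{rec}
(1-\theta/2)E^+\le E-Z+2\mu G_L .
\end{equation}

\emph{Step 2: good iterations.} Call the iteration \emph{good} if $\tau\le1/(256n)$. Then \eqref{stor} and Lemma \ref{bt}(i) show that $\gain(T)\le1/4$ for the input $e$. Evaluate $\alpha$ and $e$ along $\xi^o$, and put $m=\sqrt\mu\|\xi^o\|$. By \eqref{ae}, $\|e\|\le\frac32(\|\alpha\|+m)$. Splitting $\xi^o$ into the closed loop of $F^+$ and the response to $e$ gives
\[
\|TX^o\|\le Z[x]^{1/2}+\tfrac38(\|\alpha\|+m).
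\]
By \eqref{ito}, $E[x]=\|TX^o\|^2-\|\alpha\|^2\le2Z[x]+m^2$. Thus a good iteration satisfies
\begin{equation}\label{good}
E\le2Z+\mu G_L,\qquad (1-\theta/2)E^+\le\tfrac12E+\tfrac52\mu G_L .
\end{equation}

\emph{Step 3: counting.} Let $\epsilon_j$ be the least number with $\hat P_j-P_L\le\epsilon_jG_L$; we may take $\epsilon_0$ minimal as well. Then $Y_*\le Y_j\le(1+\epsilon_j/\eta)Y_*$. Put $\Lambda=\log(1+\epsilon_0/\eta)$. Summing \eqref{logdet} shows that, among the first $j$ iterations, at most
\[
256n^2(\theta j+\Lambda)\le j/2+256n^2\Lambda
\]
are not good. While $\epsilon_j>16\mu$, every iteration multiplies $\epsilon_j$ by at most $1.2$, by \eqref{rec}. A good one multiplies it by at most $2/3$, by \eqref{good}. During this phase, therefore, $\epsilon_j\le\epsilon_0\,(0.9)^j(1.8)^{256n^2\Lambda}$. So $\epsilon_j\le16\mu$ occurs within the number of iterations in (a).

Once $\epsilon_j\le16\mu=8\theta\eta$, \eqref{logdet} gives $\tau\le9n\theta\le1/(256n)$. The iteration is good, and \eqref{good} gives $\epsilon_{j+1}\le16\mu$. This settles (a).

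In case (b), \eqref{dec} gives $Z\le\mu(G_L+G^+)\le\frac32\theta Y$, so the iteration is good. Then \eqref{rec} and \eqref{good} yield
\[
(1-\theta/2)E^+\le Z+3\mu G_L\le6\mu G_L+\tfrac\theta2E^+,
\]
which proves the bound.
\end{proof}

\subsection{Robustness analysis of the outer loop}\label{sec:outer}

Let $\cS$ be the set of symmetric $P$ with
\[
-2bI\le P\le P^*,\qquad M_{uu}(P)\ge I/(2b),\qquad \cR(P)\ge0 .
\]
It contains $0$ and $P^*$. For $P\in\cS$ we have $M_{vv}(P)\le-I/b$, and hence
\begin{equation}\label{flip}
(u,-v)^\top M_{ww}(P)(u,v)\ge|w|^2/(2b).
\end{equation}
Consequently $\|M_{ww}(P)^{-1}\|\le2b$, $\|F(P)\|\lesssim1$ and $I/b\le\Gamma(P)\lesssim I$. If $\hat M=M(P)+\Theta$ has an invertible $ww$ block, then
\begin{equation}\label{pert}
-\hat M_{ww}^{-1}\hat M_{wx}-F(P)=-\hat M_{ww}^{-1}\big(\Theta_{wx}+\Theta_{ww}F(P)\big).
\end{equation}
Applying this at $P^*$ gives $\|F(P)-F^*\|\lesssim\|P-P^*\|$ on $\cS$.

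For $P\in\cS$, define the seminorm
\[
|\xi|_P^2=\cR(P)[x]+|\alpha_P|^2+|\beta_P|^2,
\]
and let $\|\xi\|_P$ be its integrated version. By \eqref{square},
\begin{equation}\label{major}
M(P)[\xi]=|\xi|_P^2-2|\beta_P|^2,\qquad |\xi^\top M(P)\xi'|\le|\xi|_P|\xi'|_P,\qquad |\xi|_P\lesssim|\xi| .
\end{equation}

Suppose that $P=P_L\le P^*$. Evaluating \eqref{square} at $w=F_Lx$ gives $\cR(P)[x]=\Gamma(P)[(L-L(P))x]\ge0$. Also $(M(P)\xi)_u=M_{uu}(u-K_Lx)+M_{uv}(v-Lx)$. Hence
\begin{equation}\label{ctrl}
|w-F_Lx|\lesssim|\xi|_{P_L}\quad\text{and}\quad\|F_L\|\lesssim1\qquad\text{if }P_L\in\cS .
\end{equation}

The next lemma is the source of the exponent $2$ in the margin.

\begin{lemma}\label{reflect}
Every trajectory from $x$ satisfies
\begin{align}
\|\xi\|&\lesssim\sqrt g\,|x|+g\|w-F^*X\|,\label{en1}\\
\|\xi\|&\lesssim\sqrt g\,|x|+g^2\|\xi\|_P\qquad\text{for all }P\in\cS.\label{en2}
\end{align}
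\end{lemma}

\begin{proof}
Put $e=(e_u,e_v)=w-F^*X$. Pointwise, $\cD(\cG_{F^*}(I))[\xi]\le-|X|^2+O(g)(|X||e|+|e|^2)$. So \eqref{ito} and Young's inequality give \eqref{en1}.

Let $\xi'$ be the trajectory from $0$ with $w'-F^*X'=(e_u,-e_v)$. Use \eqref{flip} at $P^*$, then \eqref{ito} at both $P^*$ and $P$, and finally \eqref{major} and \eqref{en1}:
\[
\|e\|^2\lesssim\langle\xi,M(P^*)\xi'\rangle=J(\xi,\xi')=\langle\xi,M(P)\xi'\rangle\lesssim\|\xi\|_P\|\xi'\|\lesssim g\|\xi\|_P\|e\| .
\]
Thus $\|e\|\lesssim g\|\xi\|_P$, and \eqref{en2} follows from \eqref{en1}.
\end{proof}

We measure the error of an outer update by its effect on trajectories. This will also cover the error inherited from the inner loop.

\begin{definition}
Let $\omega\ge0$. A gain $L$ is \emph{$\omega$-accurate at} $P\in\cS$ if, for every $x$ and every trajectory from $x$,
\[
\|\Gamma(P)^{1/2}(L-L(P))X\|^2\le\tfrac18\|\xi\|_P^2+\omega|x|^2 .
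\]
\end{definition}

For such $L$, \eqref{ito} and \eqref{major} show that all trajectories satisfy
\begin{equation}\label{low}
J(\xi)\ge P[x]+\tfrac12\|\xi\|_P^2-4\omega|x|^2-O(1)\|v-LX\|^2 .
\end{equation}

\begin{lemma}\label{step}
Let $L$ be $\omega$-accurate at $P\in\cS$, and put $d=\|P^*-P\|$. Then $(K^*,L)$ is a stabilizer, \eqref{coer} holds with $\eta=cg^{-4}$, and $P-4\omega I\le P_L\le P^*$. Moreover,
\begin{equation}\label{contr}
\|P^*-P_L\|\le d-\frac d{2+c_1gd}+4\omega,\qquad \|G_L\|\lesssim g+g^4(d+\omega).
\end{equation}
\end{lemma}

\begin{proof}
Along the closed loop of $(K^*,L(P))$ we have $\beta_P=0$, so
\[
\cD(P^*-P)[\xi]=M(P^*)[\xi]-M(P)[\xi]\le-|w-F^*X|^2/b .
\]
By (S3) and (S1), this pair is a stabilizer.

Every $L'$ between $L(P)$ and $L$ is $\omega$-accurate at $P$. If $(K^*,L')$ is a stabilizer, its value is at most $P^*$. Then \eqref{low} and \eqref{en2} bound its Gramian uniformly in $L'$. By (S2), $(K^*,L)$ is a stabilizer.

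For $x=0$, \eqref{low} and \eqref{en2} give \eqref{coer}. So $P_L$ exists, and $P_L\le P^*$. For $|x|=1$ put $t=(P^*-P)[x]$ and $t^+=(P^*-P_L)[x]$. By \eqref{low},
\[
\|\xi^o\|_P^2\le2(t-t^++4\omega).
\]
This gives $P_L\ge P-4\omega I$ and, with \eqref{en2}, the bound on $G_L$. It also settles the case $d=0$.

Let $d>0$, and let $\xi^*$ be the closed loop of $F^*$ from $x$. Since $M(P^*)\xi^*=0$, \eqref{ito} gives $t=\langle\xi^o,M(P)\xi^*\rangle=\langle\xi^*,M(P)\xi^*\rangle$. Therefore $t\le\|\xi^o\|_P\|\xi^*\|_P$, and
\[
\|\xi^*\|_P^2=t+2\|\Gamma(P)^{1/2}(L^*-L(P))X^*\|^2\le d+\tfrac12c_1gd^2 .
\]
Combining these inequalities,
\[
t^+\le t-\frac{t^2}{d(2+c_1gd)}+4\omega .
\]
The right side increases with $t\in[0,d]$, which proves \eqref{contr}.
\end{proof}

\begin{lemma}\label{seq}
Let $P_0\in\cS$ satisfy $P_0\ge-bI$ and $M_{uu}(P_0)\ge I/b$, and let $g\omega$ be small. Put $P_{k+1}=P_{L_k}$ as long as $L_k$ is $\omega$-accurate at $P_k$. Then all these matrices lie in $\cS$, and $d_k=\|P^*-P_k\|$ satisfies
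\[
d_k\le\max\{(1-c/g)^kd_0,\ 32\omega\}.
\]
For every $\sigma>0$, we also have $d_k\le\max\{\sigma/g,32\omega\}$ when $k\ge2bg(4+2c_1\sigma)/\sigma$.
\end{lemma}

\begin{proof}
Suppose that $P_0,\dots,P_k\in\cS$. Both $d/(2+c_1gd)$ and $d-d/(2+c_1gd)$ increase with $d$. The former is at least $8\omega$ at $d=32\omega$, provided that $16c_1g\omega\le1$. So \eqref{contr} gives $d_{k+1}\le32\omega$ if $d_k\le32\omega$, and otherwise
\[
d_{k+1}\le d_k-\frac{d_k}{4+2c_1gd_k}.
\]
Since $d_0\le2b$, both estimates hold up to the index $k+1$, and $d_{k+1}\le2b$.

It remains to bound $M_{uu}(P_{k+1})$. Take $\sigma=1/(2b^2)$, and let $k_1\lesssim g$ be the corresponding threshold. If $k+1\le k_1$, then $P_{k+1}\ge P_0-4k_1\omega I\ge P_0-\sigma I$. Otherwise $P_{k+1}\ge P^*-\sigma I$. In both cases $M_{uu}(P_{k+1})\ge I/b-b\sigma I=I/(2b)$. Thus $P_{k+1}\in\cS$.
\end{proof}

\begin{theorem}\label{outer}
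There are $c,c'>0$, depending only on $b$, with the following property. Let $P_0$ be as in Lemma \ref{seq}, for instance $P_0=0$. Put
\[
L_k=L(P_k)+\Delta_k,\qquad P_{k+1}=P_{L_k},\qquad\text{where }\|\Delta_k\|\le\delta\le cg^{-2}.
\]
Then the iteration is well defined, it stays in $\cS$, and
\[
\|P^*-P_k\|\le(1-c/g)^k\|P^*-P_0\|+c'g\delta^2\qquad(k\ge0).
\]
\end{theorem}

\begin{proof}
If $P_k\in\cS$, then \eqref{en2} gives $\|\Gamma(P_k)^{1/2}\Delta_kX\|^2\lesssim g\delta^2|x|^2+g^4\delta^2\|\xi\|_{P_k}^2$. For small $c$, the gain $L_k$ is therefore $\omega$-accurate at $P_k$ with $\omega=O(g\delta^2)$. Apply Lemma \ref{seq}.
\end{proof}

\subsection{Robustness analysis of the nested iteration}

Theorems \ref{inner} and \ref{outer} together give only a smaller margin. Indeed, the inner loop leaves an error of order $\delta^2G_L$ in the value, and our bound on $\|G_L\|$ is of order $g^4$. Asking this error to be of order $g^{-2}$ in norm would force $\delta\lesssim g^{-3}$. We show that its effect on trajectories is much smaller than its norm suggests.

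In the next two lemmas, $L$ is $\omega$-accurate at some $P^-\in\cS$ with $\omega\le1$, and $P:=P_L$ is assumed to lie in $\cS$.

\begin{lemma}\label{loopgain}
Every trajectory from $0$ satisfies $\|\xi\|\lesssim ng^2\|w-F_LX\|$.
\end{lemma}

\begin{proof}
First consider the system $u=K^*X$, $v=LX+e_v$ with input $e_v$. Its trajectories $\xi'$ from $0$ have $J(\xi')\le0$. So \eqref{low} and \eqref{en2} give
\begin{equation}\label{aux}
\|\xi'\|_{P^-}\lesssim\|e_v\|,\qquad\|\xi'\|\lesssim g^2\|e_v\| .
\end{equation}
Put $T_1=M_{uu}(P)^{1/2}(K^*-K_L)$, and choose $T_2$ with $|T_2x|=|(x,K^*x,Lx)|_{P^-}$. By \eqref{aux}, $\gain(T_2)\lesssim1$.

Let $\bar\xi$ be the closed loop of $(K^*,L)$ from $x$, and put $\zeta=\bar\xi-\xi^o$. By \eqref{ito} and \eqref{innerare}, $J(\xi^o,\zeta)=0$ and $J(\zeta)=\|T_1\bar X\|^2$. By \eqref{major} and \eqref{low},
\[
J(\zeta)=J(\bar\xi,\zeta)\le\|\bar\xi\|_{P^-}\|\zeta\|_{P^-}\le\|T_2\bar X\|\,(2J(\zeta))^{1/2}.
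\]
So the Gramian of $T_1$ is at most twice that of $T_2$. Lemma \ref{bt}(ii) gives $\gain(T_1)\lesssim n$.

Now let $\xi$ be any trajectory from $0$, with $w-F_LX=e=(e_u,e_v)$. Let $\xi'$ be the response to $e_v$ considered above. The difference $\xi-\xi'$ obeys the constraint $v=LX$. Hence
\[
g^{-4}\|\xi-\xi'\|^2\lesssim J(\xi-\xi')=\|M_{uu}(P)^{1/2}e_u-T_1X'\|^2\lesssim n^2\|e\|^2 .
\]
Together with \eqref{aux}, this proves the lemma.
\end{proof}

\begin{lemma}\label{couple}
Let $\hat F=(\hat K,L)$ be a stabilizer whose value satisfies $\hat P-P\lesssim\delta^2G_L$. Let $\hat M=M(\hat P)+\Delta M$ with $\|\Delta M\|\le\delta$, and let $n^2g^2\delta$ be small. Then $\|\hat M_{ww}^{-1}\|\le4b$, and the gain $L^+$ in $(K^+,L^+)=-\hat M_{ww}^{-1}\hat M_{wx}$ is $c_2g\delta^2$-accurate at $P$. The constant $c_2$ does not depend on $\omega$.
\end{lemma}

\begin{proof}
Put $Z=\hat P-P\ge0$. By \eqref{contr}, $\|Z\|\lesssim g^4\delta^2$ is small. So $\|\hat M_{ww}^{-1}\|\le4b$ by \eqref{flip}. Define
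\[
T=M_{uu}(P)^{1/2}(\hat K-K_L),\qquad V=\cD(Z)_{wx}+\cD(Z)_{ww}\hat F,\qquad U=(T,V,\delta I).
\]
All Gramians $\cG$ and gains below refer to the system $w=\hat FX+e$. Let $\hat\xi$ be its closed loop from $x$.

\emph{Step 1: the output $T$.} By \eqref{innerare}, $Z=\cG(T)$ and $J(\hat\xi-\xi^o)=Z[x]$. Hence \eqref{ctrl} and \eqref{coer} give
\[
\|\xi^o\|^2\lesssim\|X^o\|^2\lesssim\|\hat X\|^2+g^4Z[x].
\]
Since $Z[x]\lesssim\delta^2\|\xi^o\|^2$ and $g^4\delta^2$ is small, it follows that $Z\lesssim\delta^2\cG(I)$.

Put $h=\gain(T)<\infty$. We have $|w-F_Lx|\lesssim|e|+|Tx|$, so Lemma \ref{loopgain} gives $\gain(I)\lesssim ng^2(1+h)$. Lemma \ref{bt}(ii) then gives $h\lesssim n^2g^2\delta(1+h)$. Therefore $h\le1$ and $\gain(I)\lesssim ng^2$.

\emph{Step 2: the output $U$.} Let $\xi'$ be the trajectory from $0$ with input $e'$. By \eqref{ito},
\[
0=\langle\hat\xi,\cD(Z)\xi'\rangle=-\langle T\hat X,TX'\rangle+\langle V\hat X,e'\rangle .
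\]
Taking $e'=V\hat X$ gives $\cG(V)\le h^2Z$. Thus $\cG(U)\lesssim\delta^2\cG(I)$, and $\gain(U)\lesssim n^2g^2\delta$ by Lemma \ref{bt}(ii).

Split an arbitrary trajectory $\xi$ from $x$ into $\hat\xi$ and the response to $e=w-\hat FX$. Then
\[
\|UX\|\lesssim\delta\|\hat X\|+n^2g^2\delta\|e\|\lesssim\delta\|X\|+n^2g^2\delta\|e\| .
\]
By \eqref{ctrl}, $\|e\|\lesssim\|\xi\|_P+\|UX\|$. Absorbing the last term and using \eqref{en2}, we obtain
\begin{equation}\label{U}
\|UX\|\lesssim\sqrt g\,\delta|x|+n^2g^2\delta\|\xi\|_P .
\end{equation}

\emph{Step 3: the update.} Apply \eqref{pert} with $\Theta=\cD(Z)+\Delta M$. Here
\[
\cD(Z)_{wx}+\cD(Z)_{ww}F(P)=V+\cD(Z)_{ww}(F(P)-\hat F).
\]
By \eqref{ctrl} with $w=F(P)x$, we have $|(F(P)-\hat F)x|\lesssim\cR(P)[x]^{1/2}+|Tx|$. Therefore
\[
|(L^+-L(P))x|\lesssim|Ux|+g^4\delta^2\,\cR(P)[x]^{1/2}.
\]
So $\|\Gamma(P)^{1/2}(L^+-L(P))X\|$ also obeys the bound \eqref{U}. Squaring it proves the claim.
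\end{proof}

Two short lemmas deal with the initialization and with the neighborhood of the saddle point.

\begin{lemma}\label{restart}
Assume \eqref{init}. Let $(K_u,L^-)$ be a stabilizer, let $P=P_{L^-}\in\cS$, and let $L$ be $\omega$-accurate at $P$. Then $(K_u,L)$ is a stabilizer with value at most $P_u$.
\end{lemma}

\begin{proof}
By \eqref{init} and \eqref{ito}, every stabilizer $(K_u,L')$ has value at most $P_u$. In particular $P\le P_u$. Along the closed loop of $(K_u,L(P))$ we have $\cD(P_u-P)[\xi]\le-|\xi|_P^2$. By (S3) and \eqref{ctrl}, $\|w-F_{L^-}X\|<\infty$, so this pair is a stabilizer by (S1). On the segment from $L(P)$ to $L$, the Gramians of the stabilizers are bounded by \eqref{low} and \eqref{en2}. Apply (S2).
\end{proof}

\begin{lemma}\label{local}
\begin{enumerate}[(i)]
\item If $P_L$ exists, $P_L\le P^*$ and $g\|L-L^*\|$ is small, then $\|G_L\|\lesssim g$ and $\|P^*-P_L\|\lesssim g\|L-L^*\|^2$.
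\item If $g\|K-K^*\|$ is small, then $K$ \emph{attains the level} $\gamma$. This means that $(K,0)$ is a stabilizer and that $J(\xi)<0$ for every nonzero trajectory from $0$ with $u=KX$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $e=(e_u,e_v)=w-F^*X$, so that $J(\xi)=P^*[x]+\langle e,M_{ww}(P^*)e\rangle$.

(i) Along $\xi^o$ the last term is nonpositive. This forces $\|e\|\lesssim\|e_v\|\le\|L-L^*\|\,\|X^o\|$. Then \eqref{en1} gives $\|\xi^o\|\lesssim\sqrt g|x|$, and $(P^*-P_L)[x]\lesssim\|e\|^2$ gives the second bound.

(ii) If $u=KX$ and $J(\xi)\ge0$, then $\|e\|\lesssim|x|+\|e_u\|\le|x|+\|K-K^*\|\,\|X\|$. By \eqref{en1}, $\|\xi\|\lesssim g|x|$. For $x=0$ this is the claim about $J$. The condition $J\ge0$ holds whenever $v=0$. Moreover, $(K^*,0)$ is a stabilizer by Lemma \ref{step} with $P=0$. So $(K,0)$ is a stabilizer by (S2).
\end{proof}

We can now prove the main result.

\begin{theorem}\label{main}
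Under Assumption \ref{ass}, there are constants $0<c<1<c'$, depending only on $b$, with the following property. Run Algorithm \ref{alg} with
\[
\|\Delta M_{k,j}\|\le\delta,\qquad 0<\delta\le\frac c{n^2g^2}.
\]
Suppose that each inner loop starts from a stabilizer with value at most $pI$, where $p\ge0$. Suppose that it ends at any index $j$ for which
\begin{equation}\label{stop}
j\ge c'\big[n^2\log(2g+p)+\log(1/\delta)\big]\qquad\text{or}\qquad j\ge1,\ \ \|\hat P_{k,j}-\hat P_{k,j-1}\|\le\delta^2 .
\end{equation}
Then the following statements hold.
\begin{enumerate}[(i)]
\item All inverses exist, and every evaluated pair is a stabilizer. Under \eqref{init}, the choice $K_{k,0}=K_u$ meets the starting requirement for every $k$, with $p=\|P_u\|$.
\item For all $k\ge1$,
\[
\|\hat P_k-P^*\|\le c'(1-c/g)^k+c'g\delta^2,\qquad\|F_k-F^*\|\le c'\big(\|\hat P_k-P^*\|+\delta\big).
\]
\item For $k\ge k_0=\lceil c'g\rceil$, the controller $K_k$ attains the level $\gamma$, and
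\[
\|\hat P_k-P^*\|\le g^{-1}2^{-2^{k-k_0}}+c'g\delta^2 .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Put $P_0=0$, $P_{k+1}=P_{L_k}$ and $\omega=c_2g\delta^2$. For small $c$, $g\omega$ is small enough for Lemma \ref{seq}. We show by induction that $L_k$ is $\omega$-accurate at $P_k$. This is true for $L_0=0=L(0)$.

Suppose it holds up to $k$, and write $L=L_k$. By Lemmas \ref{step} and \ref{seq}, $P_{k+1}\in\cS$, and \eqref{coer} holds with $\eta$ of order $g^{-4}$. By \eqref{ctrl}, $\|F_L\|\lesssim1$. So $\mathbb E|X^o|^2$ decays at a rate at most $O(1)$, and $I\lesssim G_L$.

Apply Theorem \ref{inner} with $r=1/(2b)$ and $\epsilon_0\lesssim1+p$. Use the error bound $c_3\delta$, where $c_3\ge1$ is chosen so that $\delta^2I\le\mu G_L$. The smallness conditions of that theorem hold for small $c$. For large $c'$, the two alternatives in \eqref{stop} imply (a) and (b), respectively. Hence the inner loop is well defined, and
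\begin{equation}\label{innerout}
0\le\hat P_{k+1}-P_{k+1}\lesssim\delta^2G_{L_k}.
\end{equation}
By Lemma \ref{couple}, $L_{k+1}$ is $\omega$-accurate at $P_{k+1}$. Under \eqref{init}, Lemma \ref{restart} supplies the next starting pair. This completes the induction and proves (i).

Put $d_k=\|P^*-P_k\|$ and $\hat d_k=\|\hat P_k-P^*\|$. By \eqref{innerout}, \eqref{contr} and $g^4\delta^2\le1$,
\[
\hat d_k\lesssim d_k+d_{k-1}+g\delta^2 .
\]
Lemma \ref{seq} now gives the first estimate in (ii). The second follows from \eqref{pert} at $P^*$ and $\|\hat M_{ww}^{-1}\|\le4b$.

For (iii), use the last assertion of Lemma \ref{seq}, and take $\sigma$ and $c$ small. After $O(g)$ steps, $g\hat d_k$ and $g\|F_k-F^*\|$ stay below any prescribed constant. Then $K_k$ attains the level $\gamma$ by Lemma \ref{local}(ii). Lemma \ref{local}(i), \eqref{innerout} and (ii) give
\begin{equation}\label{quad}
\hat d_{k+1}\le c_4g\,(\hat d_k^{\,2}+\delta^2),
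\end{equation}
where $c_4\ge1$ does not depend on $\sigma$. Put $y_k=c_4g\hat d_k$ and $\nu=(c_4g\delta)^2$. We may assume that $y_{k_0}\le1/4$ and $\nu\le1/16$. Since $y_{k+1}\le\max\{2y_k^2,2\nu\}$, induction gives $y_k\le\max\{\frac12\,2^{-2^{k-k_0}},2\nu\}$. This proves (iii).
\end{proof}

\begin{remark}
The margin does not depend on $p$, which affects only the length of the inner loops. In \eqref{quad}, $\delta$ may be replaced by any smaller bound that is valid in passes $k$ and $k+1$ and is used in \eqref{stop}. Hence $\hat P_k\to P^*$ if the errors tend to zero and the stopping rule is tightened accordingly.
\end{remark}

\section{A sharp example}

Let $g\ge2$ and $\epsilon=1/(2g)$. Consider the noise-free system with
\[
A=\begin{bmatrix}\epsilon&0\\2&-\epsilon\end{bmatrix},\quad B_1=\begin{bmatrix}1\\1\end{bmatrix},\quad B_2=\begin{bmatrix}1\\0\end{bmatrix},\quad Q=0,\quad R=1,\quad\gamma^{-2}=1-\epsilon .
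\]
For $P=\diag(z,0)$ we have
\[
K(P)=[-z\ \ 0],\qquad L(P)=[(1-\epsilon)z\ \ 0],\qquad\cR(P)=\diag(2\epsilon z-\epsilon z^2,0).
\]
Thus $P^*=\diag(2,0)$, and $A+B_1K^*+B_2L^*=-\epsilon I$. Assumption \ref{ass} holds with $b=3$, and the condition number equals $g$. Condition \eqref{init} holds with $K_u=K^*$ and $P_u=P^*$. Every perturbation of $F^*$ of norm at most $1/(4g)$ is still a stabilizer.

\begin{theorem}\label{sharp}
For this system the following statements hold.
\begin{enumerate}[(i)]
\item Run Algorithm \ref{alg} with $K_{1,0}=K^*$ and the rule \eqref{stop} for $\delta=g^{-2}/2$. A single error of norm $\delta$ can make the first inner loop produce a pair that is not a stabilizer.
\item In the iteration of Theorem \ref{outer} with $P_0=0$, a single error $\|\Delta_1\|\le g^{-2}/2$ can make the next inner Riccati equation \eqref{innerare} unsolvable.
\item In that iteration, for every $\delta>0$ within the margin of Theorem \ref{outer}, there are errors $\|\Delta_k\|\le\delta$ with $\limsup_k\|P^*-P_k\|\ge g\delta^2/4$.
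\item In that iteration without errors, $\|P^*-P_k\|\ge1$ for all $k\le\sqrt{g/2}$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) For $L=0$ and $z\ge2\epsilon$, the gain $[-z\ \ 0]$ has value $\diag(z',0)$ with $z'=z^2/(2(z-\epsilon))$. Hence
\[
0\le z'-2\epsilon=\frac{(z-2\epsilon)^2}{2(z-\epsilon)}\le\frac{z-2\epsilon}2 .
\]
Without errors, $\hat P_{1,j}=\diag(z_j,0)$, and $z_j\le3\epsilon$ first occurs at some $j\le\lceil\log_2(2g)\rceil$. Up to that index the decrements exceed $\epsilon/2>\delta^2$, so \eqref{stop} has not been met.

At that index, put the error $-\delta=-2\epsilon^2$ in the two entries of $\hat M$ that couple $u$ with $x_2$. The next gain is $K=[-z_j\ \ \delta]$, and
\[
\det(A+B_1K)=\epsilon(z_j-\epsilon)-\delta(2-\epsilon)\le2\epsilon^2-2\epsilon^2(2-\epsilon)<0 .
\]
So $A+B_1K$ has a positive eigenvalue.

(ii) Here $P_1=\diag(2\epsilon,0)$ and $L(P_1)=[\ell\ \ 0]$ with $\ell=2\epsilon(1-\epsilon)$. Take $\Delta_1=[0\ \ {-\epsilon(\ell+\epsilon)/2}]$, whose norm is at most $\frac32\epsilon^2$. For $x=(\epsilon,2)$ and $u=0$ we get $v=L_1x=-\epsilon^2$ and $\mathbf A\xi=0$. Hence $M(P)[\xi]=-\gamma^2\epsilon^4<0$ for every $P$. This contradicts \eqref{innerare}, because $M_{uu}=1$.

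(iii) By \eqref{contr}, error-free steps converge to $P^*$ after any admissible history. Take such steps until $\|L(P_k)-L^*\|\le\delta/2$. Then choose $\Delta_k$ so that $L_k=L^*+[0\ \ \delta/2]$. Along the closed loop of $(K^*,L_k)$ from $x=(0,1)$ we have $X_2(s)=e^{-\epsilon s}$. Its cost is therefore $P^*[x]-\gamma^2g\delta^2/4$. Since $P_{k+1}[x]$ is at most this cost, $\|P^*-P_{k+1}\|\ge g\delta^2/4$. Repeat the construction indefinitely.

(iv) Without errors, $P_k=\diag(z_k,0)$ with $0=z_0\le z_1\le\dots\le2$. The identity $\cR(P_{k+1})[x]=\gamma^2|(L_k-L(P_{k+1}))x|^2$ reads
\[
2\epsilon z_{k+1}-\epsilon z_{k+1}^2=(1-\epsilon)(z_{k+1}-z_k)^2 .
\]
So $(z_{k+1}-z_k)^2\le4\epsilon z_{k+1}$, and hence $\sqrt{z_{k+1}}-\sqrt{z_k}\le2\sqrt\epsilon$. Thus $z_k\le4\epsilon k^2=2k^2/g$, which is at most $1$ for $k\le\sqrt{g/2}$.
\end{proof}

Adding decoupled states $\dot x_i=-x_i$ gives the same example in every dimension $n\ge2$. For fixed $n\ge2$ and $b\ge3$, Theorems \ref{main} and \ref{sharp} therefore show that the worst-case robustness margin of Algorithm \ref{alg} has exact order $g^{-2}$.

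\end{document}
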